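\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{counterexample}{Counterexample}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\FwD}{\textbf{FwC}$^{\D}$}
\newcommand{\WBC}{\textbf{IBCOPPD}$^-$}

\begin{document}

\title{\bf The Diversity Owen value under general diversity constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle \baselineskip 17pt

\begin{abstract}
B\'eal et al. (Int J Game Theory 54, 2025) and He et al. (arXiv:2505.24171) characterize the Diversity Owen value by fairness and by balanced contributions when diversity means one quota for each of several disjoint communities. We ask for which diversity constraints these characterizations are true. We answer this for all constraints on a finite pool of players under which diverse coalitions meet every community and stay diverse when enlarged. If fairness is imposed on all games, the axioms are consistent exactly when diversity depends only on the head counts of the communities. If it is imposed on diverse games, we find all values that satisfy the axioms of He et al. The Diversity Owen value is the only one unless, in some player set, two diverse coalitions split a community and neither can exchange a member within it. This never happens for matroid constraints. For overlapping quotas in which players count towards all their groups, deciding uniqueness is coNP-complete. We also give necessary and sufficient conditions for the characterization by the null player out axiom and for both characterizations by balanced contributions.
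\bigskip

\noindent {\bf Keywords}: Diversity Owen value; Axiomatization; Overlapping quotas; Matroid

\medskip
\noindent {\bf AMS (2000) subject classification:} 91A12

\noindent {\bf JEL classification:} C71
\end{abstract}

\section{Introduction, definitions and notation}

B\'eal et al. (2025a) define the Diversity Owen value for games in which a coalition can cooperate only if it meets a quota in every community. B\'eal et al. (2025b) state two axiomatizations of this value, and He et al. (2025) repair the uniqueness proofs and add two more axiomatizations. The arguments of He et al. rest on two operations: exchanging a member of a diverse coalition for another player of the same community, and calling in an outside player who can stand in for any member of a community. Neither need be available when a committee has to meet both a gender quota and a regional quota, since replacing one woman by another may violate the regional quota. In this paper we determine exactly for which diversity constraints the four axiomatizations remain true.

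A TU-game is a pair $(N,v)$ with $N$ finite, $v:2^N\to\mathbb{R}$ and $v(\emptyset)=0$. We write $\zero$ for the null game, $v_{|S}$ for the subgame on $S$, and $T-i$, $T+j$ for $T\setminus\{i\}$, $T\cup\{j\}$. Player $i$ is {\em null} if $v(S+i)=v(S)$ for all $S\subseteq N-i$, and $i,j$ are {\em symmetric} if $v(S+i)=v(S+j)$ for all $S\subseteq N-i-j$. The unanimity game $u_T$ takes the value $1$ on the supersets of $T$ and $0$ elsewhere. The Harsanyi dividends $\Delta_T(v)$ are defined by $v=\sum_{\emptyset\ne T\subseteq N}\Delta_T(v)u_T$, and we set $\I(v)=\{T:\Delta_T(v)\neq0\}$. We use three standard facts without further mention. Player $i$ is null if and only if no $T\in\I(v)$ contains $i$. Players $i,j$ are symmetric if and only if $\Delta_T(v)=\Delta_{T-i+j}(v)$ whenever $i\in T$ and $j\notin T$. Passing to $v_{|S}$ does not change the dividends of the subsets of $S$.

Fix a finite pool $U$ of players, partitioned into {\em communities} $B_1,\dots,B_m$. A {\em diversity constraint} is a nonempty family $\D$ of subsets of $U$, called the {\em diverse} coalitions, such that
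\begin{itemize}
\item every superset of a diverse coalition is diverse;
\item every diverse coalition meets every community.
\end{itemize}
The papers cited above deal with the {\em quota constraints} $\D=\{T:|T\cap B_k|\ge d_k\text{ for all }k\}$, where $1\le d_k\le|B_k|$.

Let $G(\D)$ be the set of TU-games $(N,v)$ with $N\in\D$. A {\em value} on $G(\D)$ assigns a vector $f(N,v)\in\mathbb{R}^N$ to each of them. The game $v^{\D}$ agrees with $v$ on diverse coalitions and is $0$ on the others, and $v$ is {\em diverse} if $v=v^{\D}$. Since $\D$ is closed under supersets, $v$ is diverse if and only if $\I(v)\subseteq\D$. The game $v^+$ on $U$ is given by $v^+(S)=v(S\cap N)$; it has the same nonzero dividends as $v$. A player $i\in N$ is {\em out} in $N$ if $N-i\in\D$. A {\em veto player} is a player who belongs to all diverse coalitions, that is, who is not out in $U$.

The \textbf{Diversity Owen value} $DOw$ is the value of Owen (1977) applied to $v^{\D}$, with the communities as unions. As diverse coalitions meet all $m$ communities,
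\begin{equation}\label{dow}
DOw_i(N,v)=\sum_{T\subseteq N:\,i\in T}\frac{\Delta_T(v^{\D})}{m\,|T\cap B_k|}\qquad\text{for } i\in N\cap B_k .
\end{equation}

The axioms of B\'eal et al. (2025b) and He et al. (2025) read as follows. Each is required for all $N\in\D$ and all games $v,w$ on $N$.

\textbf{Efficiency (E).} $\sum_{i\in N}f_i(N,v)=v(N)$.

\textbf{Independence from Non-Diverse Coalitions (INDC).} $f(N,v)=f(N,v^{\D})$.

\textbf{Null Player for Diverse Games (ND).} If $v$ is diverse and $i$ is null, then $f_i(N,v)=0$.

\textbf{Null Player Out for Preserving-Diversity Games (NPOPD).} If $v$ is diverse and $i$ is null and out, then $f_j(N,v)=f_j(N-i,v_{|N-i})$ for all $j\in N-i$.

\textbf{Fairness within Component (FwC).} If $i,j\in N\cap B_k$ are symmetric in $w$, then
\[f_i(N,v+w)-f_i(N,v)=f_j(N,v+w)-f_j(N,v).\]

\textbf{Fairness through Diversity (FD).} The sum $\sum_{i\in N\cap B_k}\big(f_i(N,v+w)-f_i(N,v)\big)$ is the same for all $k$.

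\textbf{Equality through Diversity (ED).} The sum $\sum_{i\in N\cap B_k}f_i(N,v)$ is the same for all $k$.

\textbf{Intra-coalitional balanced contributions with out players for preserving diversity (IBCOPPD).} If $v$ is diverse and $i,j\in N\cap B_k$ are distinct out players, then
\begin{equation}\label{bc}
f_i(N,v)-f_i(N-j,v_{|N-j})=f_j(N,v)-f_j(N-i,v_{|N-i}),
\end{equation}
and $f_i(N-j,v_{|N-j})=0$ whenever $i$ is null in $v_{|N-j}$. The weak version \WBC{} keeps \eqref{bc} and replaces the last requirement by $f(N,\zero)=0$ for all $N\in\D$.

Let $GD$ be the class of all games with quota constraints, on arbitrary finite player sets. The known results are the following. In both theorems, part (a) is stated by B\'eal et al. (2025b, Propositions 2 and 4) and its proof is corrected by He et al. (2025). Part (b) is due to He et al. (2025, Theorem 3 and Corollary 1).

\begin{theorem}\label{old1}
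On $GD$, the Diversity Owen value is characterized by {\bf E}, {\bf FwC}, {\bf FD} and {\bf INDC} together with either (a) {\bf NPOPD} or (b) {\bf ND}.
\end{theorem}

\begin{theorem}\label{old2}
On $GD$, the Diversity Owen value is characterized by {\bf E}, {\bf ED} and {\bf INDC} together with either (a) {\bf IBCOPPD} or (b) \WBC.
\end{theorem}

For a general $\D$, two players of one community may be symmetric in $w$ but not in $w^{\D}$. We show in Theorem \ref{literal} that the axioms of Theorem \ref{old1} are inconsistent unless diversity depends on head counts alone. We therefore also use the following form of fairness. For quota constraints it is equivalent to {\bf FwC} in the presence of {\bf INDC}.

\textbf{Fairness within Component for diverse games} (\FwD). The requirement of {\bf FwC} holds whenever $v$ and $w$ are diverse.

Our main result, Theorem \ref{main}, lists all values that satisfy the axioms of Theorem \ref{old1}(b) with \FwD. Theorems \ref{npo} and \ref{bcthm} give the exact conditions for the other three characterizations, and Section \ref{overlap} applies these results to overlapping quotas.

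Fairness goes back to van den Brink (2001), who characterizes the Shapley value by fairness, efficiency and the null player axiom. Casajus (2011) extends this to certain classes of games, including the superadditive and the convex games, and Casajus (2010) and Hu (2021) study counterparts for the Owen value. These works treat particular domains, and we know of no earlier necessary and sufficient condition on the domain. Balanced contributions is due to Myerson (1980), and is applied within unions by Calvo et al. (1996). Families of feasible coalitions that are closed under supersets are studied, with other axioms, by Algaba et al. (2019).

We close this section with a lemma that is used throughout.

\begin{lemma}\label{basic}
The Diversity Owen value satisfies all the axioms above, except possibly {\bf FwC}. If $f$ satisfies {\bf E} and {\bf ED}, or {\bf E}, {\bf FD} and {\bf ND}, then $h=f-DOw$ satisfies
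\begin{equation}\label{sum}
\sum_{i\in N\cap B_k}h_i(N,v)=0\qquad\text{for all }(N,v)\in G(\D)\text{ and all }k.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{dow}, $DOw$ is linear, depends only on $v^{\D}$, and gives $v(N)/m$ to each community. This yields {\bf E}, {\bf INDC}, {\bf FD} and {\bf ED}. The descriptions of null and symmetric players by dividends yield {\bf ND}, {\bf NPOPD} and \FwD. Both sides of \eqref{bc} equal $\sum_{T\ni i,j}\Delta_T(v)/(m|T\cap B_k|)$, so with {\bf ND} we obtain {\bf IBCOPPD} and \WBC. Finally, {\bf ND} gives $f(N,\zero)=0$, so {\bf FD} and {\bf ND} imply {\bf ED}. By {\bf E} and {\bf ED}, each community receives $v(N)/m$.
\end{proof}

\section{On Theorem \ref{old1}}

He et al. (2025, Counterexample 1) use a four-player game with two disjoint dividend coalitions to expose a gap in the original proof of Theorem \ref{old1}(a). When a second attribute is added, the same configuration destroys uniqueness itself.

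\begin{counterexample}\label{ex1}
Let $U=\{1,2,3,4\}$, $B_1=\{1,2\}$ and $B_2=\{3,4\}$. A coalition is diverse if it meets both communities and both regions $\{1,3\}$ and $\{2,4\}$, that is, if it contains $\{1,4\}$ or $\{2,3\}$. Let $f(N,v)=DOw(N,v)$ for $N\ne U$, and
\[f(U,v)=DOw(U,v)+v(\{1,4\})\,v(\{2,3\})\,(1,-1,0,0).\]
Then $f$ satisfies {\bf E}, \FwD, {\bf FD}, {\bf INDC}, {\bf ND} and {\bf NPOPD}.
\end{counterexample}

Indeed, if $1$ and $2$ are symmetric in a diverse game $w$, then $w(\{1,4\})=w(\{2,4\})=0$ and $w(\{2,3\})=w(\{1,3\})=0$, so adding $w$ leaves the transfer unchanged. If some player is null in a diverse game, then one of the two factors equals the worth of a singleton, which is $0$. The remaining axioms are immediate.

\subsection{All values that satisfy the fairness axioms}

We now show that transfers of this kind are the only obstruction. Let $N\in\D$ and $C=N\cap B_k$. A diverse coalition $T\subseteq N$ is {\em rigid} in $C$ if $C\not\subseteq T$ and
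\[T-i+j\notin\D\qquad\text{for all } i\in T\cap C \text{ and } j\in C\setminus T.\]
For $S\subseteq C$, let $\R(S)$ be the set of coalitions $T\subseteq N$ that are rigid in $C$ and satisfy $T\cap C=S$. A {\em deadlock} of $N$ is a partition $\sigma=\{S,S'\}$ of some $C=N\cap B_k$ such that $\R(S)$ and $\R(S')$ are both nonempty.

For each deadlock we fix the order of $S$ and $S'$. For a diverse game $v$ on $N$, put
\[x(v)=\big(\Delta_T(v)\big)_{T\in\R(S)},\qquad y(v)=\big(\Delta_T(v)\big)_{T\in\R(S')}.\]
If $|C|=2$, say $S=\{i\}$ and $S'=\{j\}$, put also $z(v)=\big(\Delta_{Q+i}(v)-\Delta_{Q+j}(v)\big)_Q$, where $Q$ runs over the subsets of $N\setminus C$ for which both $Q+i$ and $Q+j$ are diverse. If $|C|\geq3$, then $z(v)$ is the empty vector. A {\em transfer at} $\sigma$ is a map $\tau^\sigma$ from the diverse games on $N$ to $\mathbb{R}^N$ of the form
\[
\tau^\sigma_a(v)=\varphi\big(x(v),y(v),z(v)\big)\cdot
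\begin{cases}1/|S|&\text{if }a\in S,\\ -1/|S'|&\text{if }a\in S',\\ 0&\text{if }a\in N\setminus C,\end{cases}
\]
where $\varphi$ is any real function that vanishes whenever $x=0$ or $y=0$. Every deadlock has a nonzero transfer, for example $\varphi=x_Ty_{T'}$ with $T\in\R(S)$ and $T'\in\R(S')$.

\begin{theorem}\label{main}
Let $\D$ be a diversity constraint. A value $f$ on $G(\D)$ satisfies {\bf E}, \FwD, {\bf FD}, {\bf INDC} and {\bf ND} if and only if for each $N\in\D$ there are transfers $\tau^\sigma$, one at each deadlock $\sigma$ of $N$, such that
\begin{equation}\label{all}
f(N,v)=DOw(N,v)+\sum_\sigma\tau^\sigma(v^{\D})\qquad\text{for all games $v$ on $N$}.
\end{equation}
In particular, these axioms characterize the Diversity Owen value on $G(\D)$ if and only if no $N\in\D$ has a deadlock.
\end{theorem}

The induction on the number of dividends in Case 3 below follows van den Brink (2001), and the exchange at its end is the one used by He et al. (2025, proof of Theorem 3).

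\begin{proof}
{\em Sufficiency}: Let $\tau^\sigma$ be a transfer at $\sigma=\{S,S'\}$. It sums to zero on each community, so \eqref{all} satisfies {\bf E} and {\bf FD}, and {\bf INDC} is clear. If a player of $S$ is null, then $x(v)=0$, and if a player of $S'$ is null, then $y(v)=0$. Hence {\bf ND} holds.

Let $i,j$ belong to one community and be symmetric in a diverse game $w$. Unless one of them lies in $S$ and the other in $S'$, we have $\tau^\sigma_i=\tau^\sigma_j$. So let $i\in S$ and $j\in S'$. For $T\in\R(S)$, the coalition $T-i+j$ is not diverse, and thus $\Delta_T(w)=\Delta_{T-i+j}(w)=0$. Hence $x(w)=0$, and likewise $y(w)=0$. Symmetry also gives $z(w)=0$. Therefore $\tau^\sigma(v+w)=\tau^\sigma(v)$, and \FwD{} holds.

{\em Necessity}: Let $f$ satisfy the five axioms. Fix $N\in\D$ and $C=N\cap B_k$. By {\bf INDC} we need only consider diverse games $v$ on $N$. Let $h(v)$ be the restriction of $f(N,v)-DOw(N,v)$ to $C$. By Lemma \ref{basic}, $h$ has the following properties.
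\begin{itemize}
\item[(i)] $\sum_{i\in C}h_i(v)=0$.
\item[(ii)] $h_i(v)=0$ if $i$ is null in $v$.
\item[(iii)] $h_i(v+w)-h_j(v+w)=h_i(v)-h_j(v)$ if $i,j$ are symmetric in the diverse game $w$.
\end{itemize}
We have to show that $h$ is a sum of transfers at the deadlocks that partition $C$.

{\bf Case 1}. $|C|=1$. Then $h=0$ by (i).

{\bf Case 2}. $C=\{i,j\}$. Define $x,y,z$ as above with $S=\{i\}$ and $S'=\{j\}$, whether or not this is a deadlock; an empty vector counts as $0$. A diverse coalition that contains exactly one of $i,j$ either is rigid or belongs to a pair $Q+i$, $Q+j$ of diverse coalitions. Hence $i,j$ are symmetric in a diverse game $w$ if and only if $x(w)$, $y(w)$ and $z(w)$ all vanish. By (i) and (iii), there is a function $\varphi$ such that
\[h_i(v)=-h_j(v)=\varphi\big(x(v),y(v),z(v)\big).\]
The game $\sum_{T\in\R(S')}y_Tu_T-\sum_Qz_Qu_{Q+j}$ has coordinates $(0,y,z)$, and $i$ is null in it. The game $\sum_{T\in\R(S)}x_Tu_T+\sum_Qz_Qu_{Q+i}$ has coordinates $(x,0,z)$, and $j$ is null in it. By (ii), $\varphi(0,y,z)=\varphi(x,0,z)=0$. So $h$ is a transfer if $\{S,S'\}$ is a deadlock. Otherwise $x$ or $y$ is empty, and $h=0$.

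{\bf Case 3}. $|C|\ge3$. For a deadlock $\sigma=\{S,S'\}$ that partitions $C$, define
\[v^\sigma_{x,y}=\sum_{T\in\R(S)}x_Tu_T+\sum_{T\in\R(S')}y_Tu_T,\qquad \varphi_\sigma(x,y)=\sum_{i\in S}h_i(v^\sigma_{x,y}).\]
If $x=0$, all players of $S$ are null in this game, and if $y=0$, all players of $S'$ are. In both cases $\varphi_\sigma(x,y)=0$ by (i) and (ii). Thus $\varphi_\sigma$ defines a transfer $\tau^\sigma$.

Any two players of $S$ are symmetric in $v^\sigma_{x,y}$, and so are any two players of $S'$. Since $h(\zero)=0$, (iii) shows that $h(v^\sigma_{x,y})$ is constant on $S$ and on $S'$. By (i), it coincides with $\tau^\sigma(v^\sigma_{x,y})$ on $C$. A transfer at any other partition of $C$ vanishes at $v^\sigma_{x,y}$, because every $T\in\I(v^\sigma_{x,y})$ has $T\cap C\in\{S,S'\}$. Let $g=h-\sum_\sigma\tau^\sigma$ on $C$, the sum being over the deadlocks that partition $C$. By the sufficiency part, $g$ has properties (i)--(iii). In addition,
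\begin{itemize}
\item[(iv)] $g(v^\sigma_{x,y})=0$ for all such $\sigma$ and all $x,y$.
\end{itemize}
We prove $g(v)=0$ by induction on $|\I(v)|$.

{\em Induction basis}: If $\I(v)=\emptyset$, then $g(v)=0$ by (ii).

{\em Induction hypothesis} ({\bf IH}): Let $n\ge1$, and suppose that $g(v)=0$ whenever $|\I(v)|<n$.

{\em Induction step}: We first prove a claim.

{\em Claim. If $|\I(v)|=n$ and $g(v)\ne0$, then $C$ has a partition into nonempty sets $S,S'$ such that $\{T\cap C:T\in\I(v)\}=\{S,S'\}$ and $g_i(v)\neq g_j(v)$ for all $i\in S$ and $j\in S'$.}

If $T\in\I(v)$ contains both or neither of $i,j\in C$, then $i,j$ are symmetric in $\Delta_T(v)u_T$. Subtracting this game and using (iii) and {\bf IH}, we get
\begin{equation}\label{same}
g_i(v)=g_j(v)\quad\text{if some $T\in\I(v)$ contains both or neither of $i,j$}.
\end{equation}
By (i), $g(v)$ is not constant on $C$. Let $S$ be one of its level sets and $S'=C\setminus S$. By \eqref{same}, every $T\in\I(v)$ contains exactly one of $i,j$ for all $i\in S$ and $j\in S'$. So $T\cap C$ is $S$ or $S'$. If only one of these two sets occurred, then $g(v)$ would be constant on it by \eqref{same} and zero on the other by (ii), and (i) would give $g(v)=0$. This proves the claim.

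Now suppose that $|\I(v)|=n$ and $g(v)\neq0$, and take $S,S'$ from the claim. If all members of $\I(v)$ were rigid in $C$, then $\sigma=\{S,S'\}$ would be a deadlock and $v$ would be one of the games $v^\sigma_{x,y}$, contrary to (iv). So some $T\in\I(v)$ is not rigid, and we may assume that $T\cap C=S$. Then there are $i\in S$ and $j\in S'$ such that $T^*=T-i+j$ is diverse. The set $T^*\cap C=S-i+j$ differs from $S$. It also differs from $S'$, since otherwise $C=\{i,j\}$. Hence $T^*\notin\I(v)$, and the diverse game
\[v'=v-\Delta_T(v)\,(u_T+u_{T^*})\]
has $\I(v')=(\I(v)\setminus\{T\})\cup\{T^*\}$. As $i,j$ are symmetric in $u_T+u_{T^*}$, (iii) gives
\[g_i(v')-g_j(v')=g_i(v)-g_j(v)\ne0.\]
So the claim applies to $v'$. The distinct sets $S'$ and $S-i+j$ are both intersections of $C$ with members of $\I(v')$, and hence they partition $C$. This means that $S-i+j=S$, a contradiction.
\end{proof}

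All transfers vanish on multiples of unanimity games, so every value in \eqref{all} other than $DOw$ is non-additive.

For $m=1$ and fixed $N$, the proof uses only that the games considered are the linear combinations of a given family of unanimity games. It does not use that this family is closed under supersets. It therefore also determines on which of these spaces the theorem of van den Brink (2001) holds.

\begin{corollary}
Let $\mathcal{F}$ be any family of nonempty subsets of a finite set $N$. On the span of $\{u_T:T\in\mathcal{F}\}$, efficiency, fairness and the null player axiom fail to characterize the Shapley value if and only if $N$ has a partition into $S,S'\in\mathcal{F}$ such that $S-i+j\notin\mathcal{F}$ and $S'-j+i\notin\mathcal{F}$ for all $i\in S$ and $j\in S'$.
\end{corollary}

\subsection{The null player out axiom}

He et al. (2025, Lemma 1) derive {\bf ND} from {\bf E} and {\bf NPOPD} by calling in an outside player. On a finite pool we use the following substitute.

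\begin{lemma}\label{shift}
Let $f$ satisfy {\bf E} and {\bf NPOPD}. Then $f_i(N,v)=0$ if $v$ is diverse and $i$ is null and out. Moreover, the value $f^0(N,v)=f(N,v)-f(N,\zero)$ satisfies {\bf E} and {\bf ND}, and it inherits each of {\bf FwC}, \FwD, {\bf FD} and {\bf INDC} from $f$.
\end{lemma}

\begin{proof}
If $i$ is null and out, then {\bf E} and {\bf NPOPD} give $f_i(N,v)=v(N)-v(N-i)=0$. Let $i$ be null in a diverse game $v\ne\zero$. Any $T\in\I(v)$ is diverse and omits $i$, so $i$ is out. Hence $f_i(N,v)=f_i(N,\zero)=0$. Since also $f^0(N,\zero)=0$, the value $f^0$ satisfies {\bf ND}. The other assertions are immediate.
\end{proof}

\begin{theorem}\label{npo}
Let $\D$ be a diversity constraint. The axioms {\bf E}, \FwD, {\bf FD}, {\bf INDC} and {\bf NPOPD} characterize the Diversity Owen value on $G(\D)$ if and only if the pool $U$ has no deadlock and there is at most one veto player.
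\end{theorem}

\begin{proof}
{\em Sufficiency}: Let $f$ satisfy the axioms. By Lemma \ref{shift}, $f_i(U,\zero)=0$ unless $i$ is a veto player. As there is at most one such player, {\bf E} gives $f(U,\zero)=0$. By Theorem \ref{main} applied to $f^0$, we have $f(U,\cdot)=f^0(U,\cdot)=DOw(U,\cdot)$. Let $(N,v)\in G(\D)$ be diverse, and remove the players of $U\setminus N$ from $(U,v^+)$ one at a time. Each of them is null and out when removed. By {\bf NPOPD}, for $i\in N$,
\[f_i(N,v)=f_i(U,v^+)=DOw_i(U,v^+)=DOw_i(N,v).\]
By {\bf INDC}, $f=DOw$.

{\em Necessity}: If $U$ has a deadlock, let $\tau$ be a nonzero transfer at it. If instead there are two veto players, let $\tau$ be the constant vector in $\mathbb{R}^U$ that gives $1$ to one of them, $-1$ to the other, and $0$ to everyone else. Define
\[f_i(N,v)=DOw_i(N,v)+\tau_i\big((v^{\D})^+\big)\qquad\text{for } i\in N.\]
The vector $\tau((v^{\D})^+)$ vanishes outside $N$. In the first case, it is nonzero only if two members of $\I(v^{\D})$ cover the community concerned, which then lies in $N$. In the second case, the veto players belong to $N$. It follows that $f$ satisfies {\bf E}. It satisfies {\bf FD} because the added term has zero community sums in the first case and is constant in the second. The map $v\mapsto v^+$ is linear and preserves symmetric pairs, which gives \FwD. If $i$ is null in $v$, then $(v_{|N-i})^+=v^+$, which gives {\bf NPOPD}. Finally, {\bf INDC} is clear, and $f\neq DOw$ for $N=U$.
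\end{proof}

\subsection{Fairness on all games}

We call $\D$ a {\em head count constraint} if whether $T$ is diverse depends only on $(|T\cap B_1|,\dots,|T\cap B_m|)$. Equivalently, $T-i+j\in\D$ whenever $T\in\D$ and $i\in T$, $j\notin T$ belong to the same community. These are exactly the constraints for which the axioms of Theorem \ref{old1} can be kept unchanged.

\begin{theorem}\label{literal}
If $\D$ is a head count constraint, then {\bf E}, {\bf FwC}, {\bf FD}, {\bf INDC} and {\bf ND} characterize the Diversity Owen value on $G(\D)$. For any other diversity constraint, no value on $G(\D)$ satisfies {\bf E}, {\bf FwC}, {\bf FD} and {\bf INDC} together with {\bf ND} or with {\bf NPOPD}.
\end{theorem}

\begin{proof}
Under a head count constraint, two players of one community who are symmetric in $w$ are symmetric in $w^{\D}$. So {\bf FwC} and \FwD{} are equivalent in the presence of {\bf INDC}. No coalition is rigid, and Theorem \ref{main} gives the first statement.

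Otherwise, there are $T\in\D$, $i\in T\cap B_k$ and $j\in B_k\setminus T$ with $T-i+j\notin\D$. Suppose that $f$ satisfies the axioms. By Lemma \ref{shift}, we may assume that it satisfies {\bf ND}. Let $N=T+j$ and $w=u_T+u_{T-i+j}$. Since $i,j$ are symmetric in $w$, {\bf FwC} and {\bf ND} give $f_i(N,w)=f_j(N,w)$. On the other hand, $w^{\D}=u_T+u_N$. The coalition $N$ is never rigid, so every transfer vanishes at $w^{\D}$. By \eqref{all} and \eqref{dow},
\[f_i(N,w)-f_j(N,w)=\frac{1}{m\,|T\cap B_k|}\ne0,\]
a contradiction.
\end{proof}

\section{On Theorem \ref{old2}}

Theorem \ref{old2} also fails for the constraint of Counterexample \ref{ex1}, this time even among linear values.

\begin{counterexample}
With $\D$ as in Counterexample \ref{ex1}, modify $DOw$ only for $N=\{1,2,4\}$, by moving the amount $v(\{1,4\})$ from player $2$ to player $1$. The resulting value satisfies {\bf E}, {\bf ED}, {\bf INDC}, {\bf IBCOPPD} and \WBC.
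\end{counterexample}

Indeed, $U$ is the only player set in which $1$ and $2$ are both out, so the modified payoffs never enter \eqref{bc} or the last requirement of {\bf IBCOPPD}.

We call a member $i\in T\cap B_k$ of a diverse coalition $T$ {\em replaceable} in $T$ if $T-i\in\D$, or $T-i+l\in\D$ for some $l\in B_k\setminus T$. Otherwise $i$ is {\em irreplaceable} in $T$.

\begin{theorem}\label{bcthm}
Let $\D$ be a diversity constraint.
\begin{itemize}
\item[(a)] {\bf E}, {\bf ED}, {\bf INDC} and {\bf IBCOPPD} characterize the Diversity Owen value on $G(\D)$ if and only if, for every community $B$ with $|B|\ge2$, each $T\in\D$ has at most one irreplaceable member in $B$, and none if $B\subseteq T$.
\item[(b)] {\bf E}, {\bf ED}, {\bf INDC} and \WBC{} characterize the Diversity Owen value on $G(\D)$ if and only if, for every community $B$ with $|B|\ge2$, no $T\in\D$ has an irreplaceable member in $B$.
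\end{itemize}
\end{theorem}

The proof uses a potential in the sense of Hart and Mas-Colell (1989); for its relation to balanced contributions, see Calvo and Santos (1997).

\begin{proof}
{\em Necessity}: Let $|B|\geq2$, and let $i\in B$ be irreplaceable in $T$. Then $i$ is out neither in $T$ nor in any $T+l$ with $l\in B$. Hence the payoff $f_i(T,\cdot)$ occurs in no instance of \eqref{bc} and in no instance of the last requirement of {\bf IBCOPPD}.

For (a), we modify $DOw$ only on the player set $T$. If a second member $i'\in B$ is irreplaceable in $T$, we move one unit from $i'$ to $i$ in every game. If $B\subseteq T$, we let $i$ pay one unit to each other member of $B$ in every game. In the latter case $T$ is not of the form $N-j$ with $j\in N\cap B$, and all out players of $B$ in $T$ gain the same amount. So the axioms are preserved in both cases.

For (b), let $s=|T\cap B|$. For $N\subseteq U$, put $p(N)=\binom{|N\cap B|}{s}^{-1}$ if $T\subseteq N\subseteq T\cup B$, and $p(N)=0$ otherwise. For $N\in\D$, define $c_j(N)=0$ for $j\in N\setminus B$, and
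\[c_j(N)=p(N)-p(N-j)\quad\text{for } j\in N\cap B,\qquad\text{except that } c_i(T)=1-s.\]
Then $c(N)=0$ unless $T\subseteq N\subseteq T\cup B$. The coordinates of $c(T)$ sum to $0$. If $T\subsetneq N\subseteq T\cup B$ and $n=|N\cap B|$, those of $c(N)$ sum to
\[n\binom{n}{s}^{-1}-(n-s)\binom{n-1}{s}^{-1}=0.\]
Let $f(N,v)=DOw(N,v)+v(T)c(N)$ if $T\subseteq N$, and $f(N,v)=DOw(N,v)$ otherwise. This value satisfies {\bf E}, {\bf ED} and {\bf INDC}, and it vanishes on null games. It satisfies \eqref{bc}, because the exceptional entry does not occur there and $p(N)-p(N-j)-p(N-j')+p(N-j-j')$ is symmetric in $j,j'$. If $s\geq2$, then $c_i(T)\ne0$. If $s=1$, then $c_i(T+l)=1/2$ for $l\in B\setminus T$. So $f\ne DOw$.

{\em Sufficiency}: We treat (a) and (b) together. Let $f$ satisfy the axioms, and let $h=f-DOw$. By Lemma \ref{basic}, $h$ satisfies \eqref{bc} and \eqref{sum}. In particular, $h$ vanishes on one-player communities. Fix a community $B$ with $|B|\ge2$. Either hypothesis implies that
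\begin{equation}\label{top}
\text{if $B\subseteq N\in\D$, then every member of $B$ is out in $N$.}
\end{equation}
In (a) we also have, for diverse $v$,
\begin{equation}\label{nullclause}
h_i(N,v)=0\quad\text{if $B\not\subseteq N$, and $i\in N\cap B$ is null in $v$ and replaceable in $N$.}
\end{equation}
To see this, choose $l\in B\setminus N$ with $N-i+l\in\D$, and apply the last requirement of {\bf IBCOPPD} to the out players $i,l$ of $(N+l,(v^+)_{|N+l})$.

Every diverse game is a subgame of a diverse game on $U$. By {\bf INDC}, it therefore suffices to prove, for every diverse game $v$ on $U$, that
\begin{equation}\label{goal}
h_i(N,v_{|N})=0\qquad\text{for all } N\in\D \text{ and } i\in N\cap B.
\end{equation}
We use induction on $|R|$, where $R$ is the set of players who are not null in $v$.

{\em Induction basis}: Here $v=\zero$. In (b), \eqref{goal} is part of \WBC. In (a), let first $B\not\subseteq N$. By \eqref{nullclause}, $h_i(N,\zero)=0$ for all $i\in N\cap B$ but at most one, and \eqref{sum} settles the remaining player. If $B\subseteq N$, then \eqref{top}, \eqref{bc} and the previous case show that $h(N,\zero)$ is constant on $B$, and hence zero there by \eqref{sum}.

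{\em Induction hypothesis} ({\bf IH}): Let $R\ne\emptyset$, and suppose that \eqref{goal} holds for all diverse games on $U$ with fewer than $|R|$ non-null players.

{\em Induction step}: The set $R$ is the union of the members of $\I(v)$, so it is diverse. If $R\not\subseteq N$, then $(v_{|N})^+$ has fewer non-null players than $v$, and {\bf IH} gives \eqref{goal} for this $N$.

It remains to consider $N\supseteq R$. Put $S=R\cap B\neq\emptyset$ and $L=B\setminus R$, and fix $Q$ with $R\setminus B\subseteq Q\subseteq U\setminus B$. For $X\subseteq L$, let
\[N_X=Q\cup S\cup X,\qquad a_i(X)=h_i(N_X,v_{|N_X})\quad\text{for } i\in S\cup X.\]
We must show that all $a_i(X)$ vanish. Every $l\in X$ is out in $N_X$. By \eqref{bc} and the case $R\not\subseteq N$,
\begin{align}
&a_l(X)-a_l(X-l')=a_{l'}(X)-a_{l'}(X-l)&&\text{for distinct } l,l'\in X,\label{e1}\\
&a_i(X)-a_i(X-l)=a_l(X)&&\text{for $l\in X$ and $i\in S$ out in $N_X$},\label{e2}\\
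&a_i(X)=a_j(X)&&\text{for $i,j\in S$ out in $N_X$}.\label{e3}
\end{align}
Choose $P(\emptyset)$ arbitrarily, and define recursively $P(X)=P(X-l)+a_l(X)$ for $l\in X$. This does not depend on $l$. Indeed, for distinct $l,l'\in X$ the two candidates are
\[P(X-l-l')+a_{l'}(X-l)+a_l(X)\quad\text{and}\quad P(X-l-l')+a_l(X-l')+a_{l'}(X),\]
and they agree by \eqref{e1}.

Let $i\in S$ be replaceable in $N_X$. If $X\ne L$, there is $l\in L\setminus X$ such that $i$ is out in $N_{X+l}$, and hence in all larger sets. Add to $X$ first $l$ and then the other players of $L\setminus X$, one at a time. By \eqref{e2}, $a_i-P$ does not change along the way, so $a_i(X)-P(X)=a_i(L)-P(L)$. By \eqref{top} and \eqref{e3}, the right side is the same for all $i\in S$. We choose $P(\emptyset)$ so that it is $0$. Then
\begin{equation}\label{pot}
a_i(X)=P(X)\ \ \text{for $i\in S$ replaceable in $N_X$},\qquad a_l(X)=P(X)-P(X-l)\ \ \text{for } l\in X.
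\end{equation}
Whenever all members of $S$ are replaceable in $N_X$, \eqref{sum} and \eqref{pot} give
\begin{equation}\label{rec}
(|S|+|X|)\,P(X)=\sum_{l\in X}P(X-l).
\end{equation}

In (b), equation \eqref{rec} holds for every $X$. Induction on $|X|$ gives $P=0$, and all $a_i(X)$ vanish by \eqref{pot}.

In (a), \eqref{nullclause} gives $a_l(X)=0$ for $l\in X\subsetneq L$. So $P$ is constant on the proper subsets of $L$. If $L\ne\emptyset$, take $X=L-l$ for some $l\in L$. By \eqref{top}, all members of $S$ are replaceable in $N_X$, and \eqref{rec} shows that the constant is $0$. Equation \eqref{rec} also holds for $X=L$ and gives $P(L)=0$. By \eqref{pot}, for each $X$ at most one of the numbers $a_i(X)$ is nonzero. By \eqref{sum}, none is.
\end{proof}

The two conditions are different. If $U=B_1=\{1,2,3\}$ and the minimal diverse coalitions are $\{1\}$ and $\{2,3\}$, then the condition in (a) holds and the condition in (b) does not.

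The failures of Theorems \ref{old1} and \ref{old2} cannot occur in one value, because a deadlock forces all members of the community concerned to be out. This gives a characterization for every constraint.

\begin{corollary}
For every diversity constraint $\D$, the axioms {\bf E}, \FwD, {\bf FD}, {\bf INDC}, {\bf ND} and \WBC{} characterize the Diversity Owen value on $G(\D)$.
\end{corollary}

\begin{proof}
Existence follows from Lemma \ref{basic}. Let $f$ satisfy the axioms. We show by induction on $|N|$ that $h=f-DOw$ vanishes on every diverse game $(N,v)$. Let $C=N\cap B_k$. If no deadlock of $N$ partitions $C$, then $h(N,v)$ vanishes on $C$ by Theorem \ref{main}. Otherwise, each member of $C$ is omitted by a diverse subset of $N$, and so is out. By \eqref{bc} and the induction hypothesis, $h(N,v)$ is constant on $C$. By \eqref{sum}, it is zero there.
\end{proof}

For quota constraints, our results show exactly when the outside player of He et al. (2025) is needed.

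\begin{corollary}\label{quota}
Let $\D$ be a quota constraint, and call $B_k$ tight if $|B_k|=d_k$. On $G(\D)$, the characterization in Theorem \ref{old1}(b) always holds. The one in Theorem \ref{old1}(a) holds if and only if the tight communities contain at most one player in total. Each of those in Theorem \ref{old2} holds if and only if every tight community is a singleton.
\end{corollary}

\begin{proof}
A quota constraint is a head count constraint, so no coalition is rigid and {\bf FwC} is equivalent to \FwD{} in the presence of {\bf INDC}. The members of tight communities are veto players and are irreplaceable in every diverse coalition, including $U$. All other players are out in $U$ and are replaceable in every diverse coalition that contains them. Now apply Theorems \ref{npo}, \ref{literal} and \ref{bcthm}.
\end{proof}

Adding one player to each community places any game of $GD$ in a pool without tight communities. So Corollary \ref{quota} contains Theorems \ref{old1} and \ref{old2}.

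\section{On overlapping quotas}\label{overlap}

Let $A_1,\dots,A_r\subseteq U$ be groups, which include the communities and may overlap, and let $1\le d_t\le|A_t|$ be their quotas. As in the literature on reservations (S\"onmez and Yenmez 2022), there are two ways to count a player who belongs to several groups. Under {\em multiple counting}, $T$ is diverse if $|T\cap A_t|\ge d_t$ for all $t$. Under {\em single counting}, $T$ is diverse if it contains pairwise disjoint sets $T_t\subseteq A_t$ with $|T_t|=d_t$; here we assume that $U$ is diverse. Both conventions define diversity constraints, but they behave very differently.

\begin{theorem}\label{matroid}
Suppose that the diversity constraint $\D$ is the family of spanning sets of a matroid on $U$. Then {\bf E}, \FwD, {\bf FD}, {\bf INDC} and {\bf ND} characterize the Diversity Owen value on $G(\D)$. This applies to single counting with arbitrary groups, and to multiple counting when any two groups are disjoint or nested.
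\end{theorem}

\begin{proof}
By Theorem \ref{main}, we have to exclude deadlocks. Suppose that $\{S,S'\}$ is a deadlock that partitions $N\cap B_k$, and take $T\in\R(S)$ and $T'\in\R(S')$. Let $J\subseteq T$ be a basis, and let $j\in S'$. If the unique circuit in $J+j$ contained some $i\in S$, then $J-i+j$ would be a basis and $T-i+j$ would be diverse, although $T$ is rigid. So this circuit meets $B_k$ only in $j$, and $j$ lies in the closure of $U\setminus B_k$. Since $T'\subseteq S'\cup(U\setminus B_k)$ is spanning, $U\setminus B_k$ is spanning. It is thus a diverse coalition that misses $B_k$, a contradiction.

Under single counting, the diverse coalitions are the sets containing a transversal of the family in which $A_t$ is repeated $d_t$ times. The partial transversals of a family are the independent sets of a matroid (Edmonds and Fulkerson 1965), and $\D$ consists of its spanning sets. Under multiple counting, $T$ is diverse if and only if $Y=U\setminus T$ satisfies $|Y\cap A_t|\le|A_t|-d_t$ for all $t$. If any two groups are disjoint or nested, these sets $Y$ are the independent sets of a matroid (see Fife and Oxley 2017), and $\D$ consists of the spanning sets of its dual.
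\end{proof}

\begin{theorem}
Under multiple counting, it is coNP-complete to decide, given the communities, groups and quotas, whether {\bf E}, \FwD, {\bf FD}, {\bf INDC} and {\bf ND} characterize the Diversity Owen value on $G(\D)$. This holds even if there is one community and all quotas equal $1$.
\end{theorem}

\begin{proof}
By Theorem \ref{main}, a negative answer is certified by a set $N$, a community and two rigid coalitions that form a deadlock. This can be checked in polynomial time.

For hardness we use {\sc Set Splitting}, which is NP-complete (Garey and Johnson 1979, problem SP4). Its input is a nonempty finite set $W$ with a family $\mathcal{H}$ of nonempty subsets, and it asks whether $W$ can be colored red and blue so that every member of $\mathcal{H}$ has both colors. For each $w\in W$, take four players $w_1,w_2,w_3,w_4$, and let the set $U$ of all these players be the only community. The other groups are
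\[\{w_1,w_3\},\ \{w_1,w_4\},\ \{w_2,w_3\},\ \{w_2,w_4\}\ \ \text{for } w\in W,\qquad \{w_1:w\in H\}\ \ \text{for } H\in\mathcal{H}.\]
All quotas are $1$. A coalition meets the four groups of $w$ if and only if it contains $\{w_1,w_2\}$ or $\{w_3,w_4\}$.

A deadlock of any $N\in\D$ provides two disjoint diverse coalitions $T$ and $T'$. Color $w$ red if $w_1\in T$, and blue otherwise. Both coalitions meet $\{w_1:w\in H\}$, so every $H\in\mathcal{H}$ has both colors.

Conversely, given such a coloring, let $T$ consist of $w_1,w_2$ for all red $w$ and of $w_3,w_4$ for all blue $w$. Then $T$ and $U\setminus T$ are diverse. If one of the four players of $w$ is removed from either coalition and one player from its complement is added, the result contains neither $\{w_1,w_2\}$ nor $\{w_3,w_4\}$. So both coalitions are rigid, and $U$ has a deadlock.
\end{proof}

Finally, we observe that the three characterizations which compare different player sets survive under multiple counting when the pool is rich enough. We say that two players have the same {\em type} if they belong to the same groups.

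\begin{corollary}
Under multiple counting, suppose that every type occurring in $U$ has more than $\max_td_t$ players. Then Theorem \ref{old1}(a), with \FwD{} in place of {\bf FwC}, and both parts of Theorem \ref{old2} hold on $G(\D)$. Theorem \ref{old1}(b), with the same replacement, may still fail.
\end{corollary}

\begin{proof}
Let $i\in T\in\D$. If $i$ is not out in $T$, then $|T\cap A_t|=d_t$ for some group $A_t$ that contains $i$. So some player of the same type as $i$ lies outside $T$ and can replace $i$. Thus every member of every diverse coalition is replaceable. In particular, there is no veto player and no coalition is rigid in any $B_k$, so $U$ has no deadlock. Theorems \ref{npo} and \ref{bcthm} give the first statement. For the second, add to the pool of Counterexample \ref{ex1} one new player of each of its four types. The player set $\{1,2,3,4\}$ keeps its deadlock, and Theorem \ref{main} applies.
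\end{proof}

\section*{References}
\begin{list}{}{\leftmargin 1.5em \itemindent -1.5em \itemsep 0pt}
\item Algaba E, B\'eal S, R\'emila E, Solal P (2019) Harsanyi power solutions for cooperative games on voting structures. Int J Gen Syst 48:575--602
\item B\'eal S, Deschamps M, Diss M, Tido Takeng R (2025a) Cooperative games with diversity constraints. J Math Econ 116:103077
\item B\'eal S, Diss M, Tido Takeng R (2025b) New axiomatizations of the Diversity Owen and Shapley values. Int J Game Theory 54:12
\item van den Brink R (2001) An axiomatization of the Shapley value using a fairness property. Int J Game Theory 30:309--319
\item Calvo E, Lasaga J, Winter E (1996) The principle of balanced contributions and hierarchies of cooperation. Math Soc Sci 31:171--182
\item Calvo E, Santos JC (1997) Potentials in cooperative TU-games. Math Soc Sci 34:175--190
\item Casajus A (2010) Another characterization of the Owen value without the additivity axiom. Theory Decis 69:523--536
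\item Casajus A (2011) Differential marginality, van den Brink fairness, and the Shapley value. Theory Decis 71:163--174
\item Edmonds J, Fulkerson DR (1965) Transversals and matroid partition. J Res Natl Bur Stand 69B:147--153
\item Fife T, Oxley J (2017) Laminar matroids. Eur J Combin 62:206--216
\item Garey MR, Johnson DS (1979) Computers and Intractability. Freeman, San Francisco
\item Hart S, Mas-Colell A (1989) Potential, value, and consistency. Econometrica 57:589--614
\item He S, Shan E, Sun Y (2025) A note on the Diversity Owen value. arXiv:2505.24171
\item Hu XF (2021) New axiomatizations of the Owen value. Math Methods Oper Res 93:585--603
\item Myerson RB (1980) Conference structures and fair allocation rules. Int J Game Theory 9:169--182
\item Owen G (1977) Values of games with a priori unions. In: Henn R, Moeschlin O (eds) Mathematical Economics and Game Theory. Springer, Berlin, pp 76--88
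\item S\"onmez T, Yenmez MB (2022) Affirmative action in India via vertical, horizontal, and overlapping reservations. Econometrica 90:1143--1176
\end{list}

\end{document}
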